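# Smooth Policy Landscapes Beyond the Lyapunov Threshold Using Emphatic Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for continuous control break down when the dynamics are chaotic. With discount $\gamma$ and Lyapunov exponent $\lambda_+$, backpropagated gradients can explode once $\gamma e^{\lambda_+}>1$, and the best general guarantee for the objective is Hölder continuity of order $\log(1/\gamma)/\lambda_+$. Whether this barrier survives averaging over start states has been unclear. We settle the question for smooth deterministic dynamics with invertible Jacobians. Near every parameter, the objective is smooth of every order below $\log(1/\gamma)(1/\lambda_++1/\lambda_-)$, where $\lambda_-$ is the largest contraction rate. The gain comes from placing part of each derivative on the *emphatic weighting*. The bound is a special case of a finer one, in terms of a quantity we call the echo exponent. Whenever the order exceeds one, we give an unbiased gradient estimator that is bounded on every trajectory and needs no injected noise. Volume-preserving counterexamples show that the order is optimal for every pair of positive rates.

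## 1 Introduction

Many control problems come with a differentiable simulator, so the return of a deterministic policy can be differentiated along each trajectory. Under chaotic dynamics, these derivatives grow exponentially with the horizon. This *curse of chaos* is a recurring obstacle in model-based policy search (Parmas et al., 2018; Metz et al., 2021; Suh et al., 2022). The usual remedies, truncating the horizon or injecting noise, change the objective.

Existing theory places the barrier at the point where expansion overtakes discounting. The deterministic policy gradient (DPG) theorem assumes transition densities (Silver et al., 2014). Cai et al. (2018) asked whether the gradient exists, and can be used efficiently, when transitions are deterministic. Their answer covers discounts small enough to offset the expansion. Beyond that range, Wang et al. (2023) proved Hölder continuity of order $\log(1/\gamma)/\lambda_+$. They showed that this order is attained for a single start state, and left its tightness in other cases to future work. Later work treats $\gamma e^{\lambda_+}>1$ as the fractal regime (Wang et al., 2024; Young and Pugeault, 2024).

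More is known under structural assumptions. Averages depend differentiably on parameters for uniformly hyperbolic systems (Ruelle, 1997; Gouëzel and Liverani, 2006) and for certain partially hyperbolic ones (Dolgopyat, 2004; Zhang, 2018). Stable gradient algorithms exist for hyperbolic systems (Ni, 2022). A policy search, however, cannot be expected to preserve hyperbolicity. Without it, two questions have remained open. How smooth is the objective when start states have a density? And how far past the barrier can its gradient be estimated without bias or exploding variance?

In this work, we give sharp worst-case answers to both. The starting point is the off-policy policy gradient theorem of Imani et al. (2018), whose proof transfers the Bellman recursion for the value gradient onto the state weighting. We transfer the derivative as well. A change of action shortly before a reward is differentiated through the value, and a change shortly after the start is differentiated through the emphatic weighting. Neither derivative then has to cross the whole trajectory. For Hamiltonian dynamics, the condition $\gamma e^{\lambda_+}<1$ improves to $\gamma^2e^{\lambda_+}<1$.

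## 2 Problem Formulation

The state space $\mathcal S$ is a compact Riemannian manifold of dimension $d$, possibly with boundary, such as a ball or a torus. Actions are real vectors. Action $a$ in state $s$ earns $r(s,a)$ and leads to $f(s,a)$. For a deterministic policy $\pi(s;\theta)$, write
$$f_\theta(s)=f(s,\pi(s;\theta)),\qquad r_\theta(s)=r(s,\pi(s;\theta)).$$
For $\gamma\in(0,1)$, the value function is $v_\theta=\sum_{t\ge0}\gamma^t\,r_\theta\circ f_\theta^t$. Following Imani et al. (2018), we weight states by a density $d_\mu$ and an interest function $i\ge0$. With $\iota=d_\mu i$, the objective is
$$J(\theta)=\int_{\mathcal S}\iota\,v_\theta\,ds=\sum_{t\ge0}\gamma^tJ_t(\theta),\qquad J_t(\theta)=\int_{\mathcal S}\iota\cdot(r_\theta\circ f_\theta^t)\,ds. \tag{1}$$

Two assumptions hold throughout.

**Assumption 1.** The functions $f,r,\pi,d_\mu,i$ are $C^\infty$, and $d_\mu>0$. If $\mathcal S$ has a boundary, then $f$ maps into the interior and $i$ vanishes near the boundary.

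**Assumption 2.** At the parameter under study, the Jacobian $Df_\theta(s)$ is invertible for every $s$.

Assumption 2 holds for a smooth differential equation under feedback with a short enough time step, since the Jacobian is then close to the identity. It prevents the dynamics from collapsing the start density to a point.

The largest expansion and contraction rates are
$$\lambda_\pm=\max\Big\{0,\ \lim_{t\to\infty}\frac1t\log\sup_s\big\|(Df_\theta^t(s))^{\pm1}\big\|\Big\}. \tag{2}$$
The limits exist by submultiplicativity. We write $H(x,y)=xy/(x+y)$, with $H(0,0)=0$. For non-integer $\alpha$, $C^\alpha$ is the usual Hölder class. Constants denoted by $C$ never depend on $t$.

## 3 Smoothness Theorem using Emphatic Weightings

Let $p_k$ be the density obtained by pushing $\iota$ forward through $k$ steps of $f_\theta$. The emphatic weighting is the integrable function $m=\sum_k\gamma^kp_k$, which solves
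$$m(s')=\iota(s')+\gamma\sum_{s:\,f_\theta(s)=s'}\frac{m(s)}{|\det Df_\theta(s)|}.$$
The policy gradient pairs $m$ with a derivative of the value function. Expansion makes the value function oscillate, and contraction makes $m$ oscillate. Intuitively, the pairing is harmed only when both oscillate at the same place, in the same direction and at the same frequency. This requires a wave that is first compressed by the dynamics and later stretched out again. We call this an *echo*, and measure it as follows.

For a unit covector $\zeta=(s,\xi)$, define
$$F(\zeta)=\Big(f_\theta(s),\ \frac{Df_\theta(s)^{-\top}\xi}{|Df_\theta(s)^{-\top}\xi|}\Big),\qquad \ell(\zeta)=\log|Df_\theta(s)^{-\top}\xi|.$$
A *$\delta$-chain* is a sequence $\zeta_0,\dots,\zeta_t$ with $\operatorname{dist}(F(\zeta_j),\zeta_{j+1})\le\delta$. With $L_k=\sum_{j<k}\ell(\zeta_j)$, its *height* is
$$\max_{0\le k\le t}\ \min\{L_k-L_0,\ L_k-L_t\}.$$
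Let $h_\delta(t)$ be the supremum of the heights of $\delta$-chains with at most $t$ steps. The **echo exponent** is
$$\Lambda(\theta)=\inf_{\delta>0}\ \limsup_{t\to\infty}\ h_\delta(t)/t.$$
Growth rates along such chains also define the Morse spectrum (Colonius and Kliemann, 1996). Here, only growth that is later undone counts.

**Theorem 1 (Smoothness and Policy Gradient).** *If $\alpha>0$ and $\alpha\Lambda(\theta_*)<\log(1/\gamma)$, then $J$ is $C^\alpha$ near $\theta_*$. If this holds with $\alpha=1$, then near $\theta_*$*
$$\frac{\partial J}{\partial\theta}=\sum_t\gamma^t\frac{\partial J_t}{\partial\theta}=\lim_{T\to\infty}\int_{\mathcal S}m(s)\,\frac{\partial\pi(s;\theta)}{\partial\theta}\,\frac{\partial q_T(s,a)}{\partial a}\Big|_{a=\pi(s;\theta)}ds, \tag{3}$$
*where $q_T(s,a)=r(s,a)+\sum_{l=1}^T\gamma^l\,r_\theta\big(f_\theta^{l-1}(f(s,a))\big)$ is the truncated action-value.*

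The main estimate allows a different parameter at each step. Let
$$J_t(\theta_0,\dots,\theta_t)=\int\iota\cdot\big(r_{\theta_t}\circ f_{\theta_{t-1}}\circ\dots\circ f_{\theta_0}\big)\,ds.$$

**Lemma 1.** *For each $\Lambda'>\Lambda(\theta_*)$ there is a ball $U$ around $\theta_*$ with the following property. For every $n\ge1$ there is $C$ such that, for all $t$, every partial derivative of order $n$ of $J_t(\theta_0,\dots,\theta_t)$ is bounded on $U^{t+1}$ by $Ce^{n\Lambda't}$.*

Appendix A proves the lemma.

*Proof of Theorem 1.* Choose $\Lambda'>\Lambda(\theta_*)$ with $\alpha\Lambda'<\log(1/\gamma)$. Setting all parameters equal, Lemma 1 and the chain rule give
$$\|J_t\|_{C^0(U)}\le C,\qquad\|J_t\|_{C^n(U)}\le C(t+1)^ne^{n\Lambda't}. \tag{4}$$
For integers $n>\alpha$, the standard interpolation inequality on a ball is
$$\|u\|_{C^\alpha}\le C\|u\|_{C^0}^{1-\alpha/n}\|u\|_{C^n}^{\alpha/n}. \tag{5}$$
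Hence $\|J_t\|_{C^\alpha}\le C(t+1)^\alpha e^{\alpha\Lambda't}$, and the series (1) converges in $C^\alpha(U)$. For $\alpha=1$ this also gives the first equality in (3).

Now substitute $m=\sum_k\gamma^kp_k$ into the integral in (3). The density $p_k$, paired with the $l$-th term of $q_T$, gives the effect of $\theta_k$ on the reward at time $k+l$. The integral therefore equals
$$\sum_{k\ge0}\sum_{l=0}^T\gamma^{k+l}\,\frac{\partial J_{k+l}}{\partial\theta_k}(\theta,\dots,\theta).$$
By Lemma 1, the full double series converges absolutely. Letting $T\to\infty$ and grouping by $t=k+l$ gives (3). ∎

We next bound $\Lambda$ by familiar quantities. A continuous $Df_\theta$-invariant splitting $T\mathcal S=E_1\oplus\dots\oplus E_p$ is *dominated* if
$$|Df_\theta^t v|/|Df_\theta^t w|\to0\quad\text{as }t\to\infty,$$
uniformly over $s$ and unit vectors $v\in E_j(s)$, $w\in E_{j'}(s)$ with $j<j'$. Define $\lambda_\pm^j$ by restricting (2) to $E_j$. Every system has the trivial splitting with $p=1$.

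**Proposition 1.** *For any dominated splitting, $\Lambda\le\max_jH(\lambda_+^j,\lambda_-^j)$.*

The proof is in Appendix B. The trivial splitting gives our general guarantee, with the convention $1/0=\infty$.

**Corollary 1.** *Near any parameter satisfying Assumption 2, $J$ is $C^\alpha$ for every*
$$\alpha<\log(1/\gamma)\Big(\frac1{\lambda_+}+\frac1{\lambda_-}\Big). \tag{6}$$

The first term is the order of Wang et al. (2023), and the second is the gain. Finer splittings gain more, because a uniformly expanded or contracted bundle contributes nothing in Proposition 1. For Anosov maps we get $\Lambda=0$, in agreement with the hyperbolic theory. For partially hyperbolic maps only the central rates matter, however strong the chaos is in the other directions.

The same estimate applies to average reward, with mixing in the role of discounting.

**Theorem 2 (Average Reward).** *Suppose that $|J_t(\theta)-J_\infty(\theta)|\le Ce^{-\rho t}$ uniformly near $\theta_*$. Then $J_\infty$ is $C^\alpha$ near $\theta_*$ whenever $\alpha\Lambda(\theta_*)<\rho$.*

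*Proof.* Choose $\Lambda'>\Lambda(\theta_*)$ with $\alpha\Lambda'<\rho$. By (4) and (5),
$$\|J_{t+1}-J_t\|_{C^\alpha}\le C(t+1)^\alpha\exp\big(-\rho(1-\alpha/n)t+\alpha\Lambda't\big).$$
This is summable when $n$ is large. ∎

## 4 Gradient Estimation with Emphatic Weightings

Sampling (3) directly would still give exploding terms, because the cancellation occurs only after integration over states. In this section we build the cancellation into each sample. The estimator uses first and second derivatives of the simulator, and the gradient of the start weighting $\iota$. We treat one coordinate of $\theta$.

Draw $S_0\sim d_\mu$, and let $S_{k+1}=f_\theta(S_k)$ and $A_k=Df_\theta(S_k)$. Define the vector field $Y=(Df_\theta)^{-1}\partial_\theta f_\theta$. Backpropagation measures the effect of $\theta_k$ on the reward at time $t>k$ by
$$B_{k,t}=i(S_0)\,\nabla r_\theta(S_t)^\top A_{t-1}\cdots A_k\,Y(S_k).$$

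Alternatively, we can track how $\theta_k$ changes the densities that make up $m$. This needs a trace that runs forward in time, like the emphatic trace:
$$Z_0=\frac{\nabla\iota(S_0)}{d_\mu(S_0)},\qquad Z_{k+1}=A_k^{-\top}\Big(Z_k-i(S_0)\,\nabla\log|\det Df_\theta|(S_k)\Big),$$
$$M_k=-i(S_0)\operatorname{div}Y(S_k)-Z_k^\top Y(S_k).$$

A splitting parameter $\beta\in[0,1]$ decides which method handles each pair of times:
$$G_t=i(S_0)\,\partial_\theta r_\theta(S_t)+\sum_{0\le k<\beta t}M_k\,r_\theta(S_t)+\sum_{\beta t\le k<t}B_{k,t},\qquad \widehat G=\sum_{t\ge0}\gamma^tG_t. \tag{7}$$

The choice $\beta=0$ is backpropagation. The choice $\beta=1$ is the classical integration-by-parts formula for transfer operators (see Baladi, 2014), and related recursions are used by Ni (2025). For noisy systems, pathwise and likelihood-ratio gradients have been combined by Parmas et al. (2018) and Suh et al. (2022). Estimator (7) uses no noise after time zero, and its switching time grows in proportion to $t$.

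**Proposition 2.** *Suppose that $\gamma e^{H(\lambda_+,\lambda_-)}<1$. Take $\beta=\lambda_+/(\lambda_++\lambda_-)$, or any $\beta$ if both rates vanish. Then $\gamma^t\sup_{S_0}|G_t|$ decays exponentially. In particular $\widehat G$ is bounded, and $\mathbb E[\widehat G]=\partial_\theta J$.*

*Proof.* Write $f$ for $f_\theta$, and let $Y_k=(Df^k)^{-1}(Y\circ f^k)$ be the pullback of $Y$ to time zero. For $k<t$, the chain rule and integration by parts give
$$\frac{\partial J_t}{\partial\theta_k}=\mathbb E[B_{k,t}]=\int\iota\,\nabla(r_\theta\circ f^t)^\top Y_k\,ds=-\int(r_\theta\circ f^t)\operatorname{div}(\iota Y_k)\,ds.$$
There is no boundary term, by Assumption 1. The change-of-variables rule for the divergence is
$$\operatorname{div}Y_k=(\operatorname{div}Y)\circ f^k-\big(\nabla\log|\det Df^k|\big)^\top Y_k.$$
By induction, the trace satisfies
$$d_\mu Z_k=(Df^k)^{-\top}\big(\nabla\iota-\iota\,\nabla\log|\det Df^k|\big)$$
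at $S_0$. Together these give $-\operatorname{div}(\iota Y_k)=d_\mu M_k$. Thus $\mathbb E[M_kr_\theta(S_t)]=\mathbb E[B_{k,t}]$, and $\mathbb E[G_t]=\partial_\theta J_t$ for every $\beta$.

For any $\epsilon>0$, unrolling the trace and applying (2) gives
$$|M_k|\le Ce^{(\lambda_-+\epsilon)k},\qquad|B_{k,t}|\le Ce^{(\lambda_++\epsilon)(t-k)}.$$
Our choice of $\beta$ makes $\beta\lambda_-=(1-\beta)\lambda_+=H(\lambda_+,\lambda_-)$. Therefore
$$|G_t|\le C(t+1)e^{(H(\lambda_+,\lambda_-)+\epsilon)t}.$$
For small $\epsilon$ this is the claimed decay. Unbiasedness follows from (3) and Proposition 1. ∎

By Hoeffding's inequality, accuracy $\epsilon$ with probability $1-\delta$ takes $O(\epsilon^{-2}\log(2/\delta))$ trajectories, each truncated after $O(\log(1/\epsilon))$ steps. The constants depend on the system. Symplectic maps have $\lambda_+=\lambda_-$, so for them $\beta=1/2$ works without knowledge of either rate.

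## 5 Examples

We first illustrate the two constructions on a standard chaotic map. We then prove that their thresholds cannot be improved.

### 5.1 The Drawback of One-Sided Gradients

Let $\mathbb T=\mathbb R/\mathbb Z$. On $\mathbb T^2$, take
$$f(s,a)=As+(a,0),\qquad A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\pi=\theta.$$
Let $r=\cos2\pi s_1$, $i=1+\cos2\pi s_1$ and $d_\mu=1$. Here $\lambda_+=\lambda_-=\log\kappa$ with $\kappa=(3+\sqrt5)/2$, and $\Lambda=0$.

We use a classical fact about Weierstrass series, in the tradition of Hardy (1916).

**Lemma 2.** *Let $W(x)=\sum_kc_k\cos(2\pi\omega_kx+\phi_k)$, with $\sum|c_k|<\infty$ and $\omega_{k+1}\ge2\omega_k>0$. Suppose that at some $x$, $W(x+h)$ equals a polynomial in $h$ plus $O(|h|^\alpha)$ as $h\to0$. Then $c_k=O(\omega_k^{-\alpha})$.*

*Proof.* We may take the polynomial to have degree less than $\alpha$. Since $W$ is bounded, the remainder bound then holds for all $h$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals one at $1$. Then $\int W(x+h/\omega_k)\psi(h)\,dh$ has modulus $|c_k|/2$. All moments of $\psi$ vanish, so this integral is $O(\omega_k^{-\alpha})$. ∎

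As a function of $a$, the action-value is such a series up to an additive constant. Its coefficients are $\gamma^{t+1}$ and its frequencies are $(A^t)_{11}=1,2,5,13,\dots$, which are of order $\kappa^t$. For $\gamma\kappa>1$, the action derivative in the DPG theorem therefore exists nowhere. Theorem 1 still applies for every $\gamma<1$, so the limit in (3) cannot be moved inside the integral.

The splitting parameter is also needed. Let $x$ and $y$ be $2\pi$ times the first coordinates of $S_0$ and $S_t$. For $t\ge1$ they are independent and uniform, and
$$\frac{G_t}{2\pi}=\sin x\cos y\sum_{k<\beta t}(A^{-k-1})_{11}-(1+\cos x)\sin y\sum_{\beta t\le k<t}(A^{t-k-1})_{11}.$$
The two terms are orthogonal, so the variance of $G_t$ has order $\kappa^{2\max(\beta,1-\beta)t}$. For $\kappa^{-1}<\gamma<\kappa^{-1/2}$, the variance of $\gamma^tG_t$ explodes at both $\beta=0$ and $\beta=1$. At $\beta=1/2$ the whole estimator is bounded.

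### 5.2 The Order of Smoothness Is Optimal

**Theorem 3.** *Let $\sigma_+,\sigma_->0$, $\gamma\in(0,1)$ and $\alpha>\log(1/\gamma)(1/\sigma_++1/\sigma_-)$. There is a system satisfying Assumptions 1 and 2 such that, for every $\theta\in\mathbb R$:*

1. *$f_\theta$ is a volume-preserving diffeomorphism with $\lambda_\pm\le\sigma_\pm$;*
2. *$J(\theta+h)$ is not a polynomial in $h$ plus $O(|h|^\alpha)$.*

*In particular, if $\gamma e^{H(\sigma_+,\sigma_-)}>1$, then $J$ can be nowhere differentiable.*

The construction imitates a Loschmidt echo. A slow clock runs a chaotic flow backward, applies a small kick proportional to the action, and then runs the flow forward to where it began.

*Proof.* **The flow.** Choose an integer $D\ge2$ with
$$2/(D-1)\le\min(\sigma_+/\sigma_-,\ \sigma_-/\sigma_+).$$
Let $A$ be the companion matrix of $x^D-Kx^{D-1}+(-1)^D$, for a large integer $K$. It has determinant one. By Rouché's theorem, $D-1$ eigenvalues lie inside the unit circle, and each satisfies $|x|^{D-1}=1/|K-x|\ge1/(K+1)$. The remaining eigenvalue $\kappa$ is real, with $|\kappa-K|<1$ and eigenvector $\mathbf e=(1,\kappa,\dots,\kappa^{D-1})$.

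Put $\nu=\log\kappa$. The spectral radius of $A^{-1}$ is at most $e^{2\nu/(D-1)}$. Take $K$ so large that $\sigma_\pm/\nu\le1/10$.

The suspension of $A$ is the closed manifold with coordinates $(z,u)\in\mathbb T^D\times[0,1)$, glued by $(z,1)\sim(Az,0)$. Its flow increases $u$ at unit speed and preserves volume.

**The dynamics.** Let $\mathcal S$ be the product of this manifold with $\mathbb T^2$, whose coordinates are a clock $y$ and its speed $w$. Set
$$b=\frac{\sigma_+}{10(\sigma_++\sigma_-)},$$
and fix a small $\delta\in(0,b)$. Choose a smooth function $\tau:\mathbb T\to[-\sigma_-/\nu,\ \sigma_+/\nu]$ that equals $-\sigma_-/\nu$ on $[0,b]$ and $\sigma_+/\nu$ on $[b+\delta,1-\delta]$.

Let $\varphi\ge0$ be a smooth bump, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Put $\chi(u)=\varphi(u-1/2)$. The policy is $\pi=\theta$. For a smooth function $g$ specified below, action $a$ performs three operations in order:

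1. replace $z$ by $z+a\,g(y,w)\chi(u)\,\mathbf e$;
2. apply the flow for time $\tau(y)$;
3. replace $y$ by $y+w$.

Each is a volume-preserving diffeomorphism.

The coordinates $(y,w,u)$ evolve independently of $z$ and $\theta$. Their Jacobian and its inverse grow polynomially in time. Over any $t$ steps, the derivative along $z$ is $A^N$ for some
$$-\sigma_-t/\nu-1\le N\le\sigma_+t/\nu+1.$$
The choice of $D$ gives $\|A^{\pm N}\|\le e^{\sigma_\pm t+o(t)}$. The full Jacobian is block triangular, so $\lambda_\pm\le\sigma_\pm$.

**The timing.** Let $u_t=u_0+\sum_{j<t}\tau(y_0+jw)$, not reduced modulo one. Let $k$ range over all sufficiently large powers of two. For each $k$, consider the reference trajectory with $y_0=0$, $w=1/k$ and $u_0=1/2$, and set $N_k=\lfloor bk\sigma_-/\nu\rfloor$.

Let $t_k$ be the first time at which $u_t\le1/2-N_k$. This happens by time $\lceil bk\rceil$. Let $T_k$ be the first later time at which $u_t\ge1/2$. Both levels are overshot by at most $1/10$. The descent lasts at most $(b+\delta)k+1$ steps, so
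$$T_k\le(b+\delta)k\Big(1+\frac{\sigma_-}{\sigma_+}\Big)+O(1)=\Big(1+\frac\delta b\Big)\frac k{10}+O(1). \tag{8}$$

**The kick, reward and interest.** Let $\epsilon_k=e^{-\sqrt k}$, take $d_\mu$ uniform, and define
$$g=\sum_k\epsilon_k\,\varphi(ky-t_k)\,\varphi(k^2w-k),$$
$$r=\chi(u)\cos(2\pi z_1)\sum_k\epsilon_k\,\varphi(ky-T_k)\,\varphi(k^2w-k),$$
$$i=(1+\cos2\pi z_1)\,\varphi(10u-5)\sum_k\epsilon_k\,\varphi(k^4y)\,\varphi(k^4w-k^3),$$
with $y,w$ represented in $[-1/2,1/2)$. These functions are smooth, because $\epsilon_k$ decays faster than any power of $k$. Different $k$ occupy disjoint ranges of $w$, which is conserved.

**The objective.** Start in the support of the $k$-th term of $i$. For $t<k$, the clock is within $k^{-3}$ of the reference trajectory, and $u_t$ is within $1/20+O(k^{-2})$ of it. Before time $k$, the only kick is therefore at $t_k$, the only reward is at $T_k$, and $\chi=1$ at both times. Since $\lfloor u_{t_k}\rfloor=-N_k$ and $\lfloor u_{T_k}\rfloor=0$, an initial value $z$ has become
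$$A^{N_k}\big(A^{-N_k}z+\theta\epsilon_k\mathbf e\big)=z+\theta\omega_k\mathbf e,\qquad\omega_k=\epsilon_k\kappa^{N_k}.$$
Integrating the reward against $1+\cos2\pi z_1$ gives $\frac12\epsilon_k\cos(2\pi\omega_k\theta)$.

Times $t\ge k$ contribute nothing. To see this, note that in any interval of length at least $1/2$, the function $\tau$ differs from $\sigma_+/\nu$ on a fraction at most $6b$. Its mean there is at least $0.4\,\sigma_+/\nu$. Hence
$$u_t-u_0\ge t\big(0.4\,\sigma_+/\nu-O(1/k)\big)>1.$$
So $z$ has become $A^Nz$, for some $N\ge1$, plus a shift independent of $z$. The first row of $A^N$ has inner product $\kappa^N$ with $\mathbf e$, so it is neither zero nor $\pm(1,0,\dots,0)$. The integral over $z$ vanishes by orthogonality of Fourier modes.

Summing over $k$, for a constant $c>0$,
$$J(\theta)=\sum_kc_k\cos(2\pi\omega_k\theta),\qquad c_k=c\,k^{-8}\epsilon_k^2\gamma^{T_k}.$$
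We have $\log\omega_k=H(\sigma_+,\sigma_-)k/10+o(k)$, so successive frequencies have ratio at least two. By (8),
$$c_k\ge\omega_k^{-(1+\delta/b)\log(1/\gamma)/H(\sigma_+,\sigma_-)-o(1)}.$$
For small $\delta$, this gives $c_k\omega_k^\alpha\to\infty$. Lemma 2 completes the proof. ∎

## 6 Conclusions and Future Work

We determined the worst-case smoothness of the policy objective for smooth dynamics with invertible Jacobians and a smooth start density. The critical order is $\log(1/\gamma)(1/\lambda_++1/\lambda_-)$. When it exceeds one, splitting the derivative between the emphatic weighting and the value gives a bounded, unbiased gradient estimator. When it is less than one, there may be no gradient at any parameter.

We have not decided what happens at the critical order itself. The echo exponent need not be exact for an individual system, since it ignores how rare the echoes are. Finally, our estimator attains the general threshold but not the finer one of Theorem 1. An estimator that works whenever $\gamma e^\Lambda<1$ would be a natural next step.

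## References

- V. Baladi. Linear response, or else. *Proceedings of the ICM*, 2014.
- V. Baladi and M. Tsujii. Anisotropic Hölder and Sobolev spaces for hyperbolic diffeomorphisms. *Ann. Inst. Fourier*, 2007.
- Q. Cai, L. Pan and P. Tang. Deterministic policy gradients with general state transitions. arXiv:1807.03708, 2018.
- F. Colonius and W. Kliemann. The Morse spectrum of linear flows on vector bundles. *Trans. AMS*, 1996.
- D. Dolgopyat. On differentiability of SRB states for partially hyperbolic systems. *Invent. Math.*, 2004.
- S. Gouëzel and C. Liverani. Banach spaces adapted to Anosov systems. *Ergodic Theory Dynam. Systems*, 2006.
- G. H. Hardy. Weierstrass's non-differentiable function. *Trans. AMS*, 1916.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- E. Imani, E. Graves and M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.
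- L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv preprint, 2021.
- A. Ni. Backpropagation in hyperbolic chaos via adjoint shadowing. arXiv:2207.06648, 2022.
- A. Ni. Divergence-kernel method for linear responses and diffusion models. arXiv preprint, 2025.
- P. Parmas, C. E. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
- D. Ruelle. Differentiation of SRB states. *Comm. Math. Phys.*, 1997.
- D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.
- H. J. T. Suh, M. Simchowitz, K. Zhang and R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.
- T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. *NeurIPS*, 2023.
- T. Wang, S. Herbert and S. Gao. Mollification effects of policy gradient methods. arXiv:2405.17832, 2024.
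- R. Young and N. Pugeault. Enhancing robustness in deep reinforcement learning: A Lyapunov exponent approach. arXiv:2410.10674, 2024.
- Z. Zhang. On the smooth dependence of SRB measures for partially hyperbolic systems. *Comm. Math. Phys.*, 2018.

## A Proof of the Derivative Bound

We decompose functions by position, direction and frequency, as Baladi and Tsujii (2007) do for hyperbolic maps. Here there are no invariant cones, so we sum over all paths through the decomposition and use the echo exponent to limit their frequencies. All operator norms are for the supremum norm.

### A.1 Setup

Write $\Lambda,F,\ell,h_\delta$ for the objects at $\theta_*$, and let $\epsilon=(\Lambda'-\Lambda)/3$. Choose $\delta$ such that
$$h_\delta(t)\le(\Lambda+\epsilon)t+C\quad\text{for all }t.$$
Choose a closed ball $U$ around $\theta_*$ on which $Df_\theta$ is invertible, $\operatorname{dist}(F_\theta,F)\le\delta/2$ and $|\ell_\theta-\ell|\le\epsilon$.

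Let $\mathcal K$ be a compact subset of the interior of $\mathcal S$ that contains $\operatorname{supp}\iota$ and $f_\theta(\mathcal S)$ for all $\theta\in U$. Cover $\mathcal K$ by finitely many charts of bounded distortion, each identified with a small ball in $(\mathbb R/2\pi\mathbb Z)^d$. We write $C_0\ge1$ for a sufficiently large constant that depends only on these charts and on $\sup|\ell_\theta|$.

Three further parameters will be fixed, in this order: a resolution $\eta\le1/2$, a block length $N$, and a base frequency $R\ge1$. Only $R$ depends on $n$.

**Cells.** Take finitely many smooth functions $\chi$ with values in $[0,1]$, such that $\sum\chi^2=1$ near $\mathcal K$. Each is supported in a chart, in a set of diameter at most $\eta$. Take a standard smooth dyadic partition $\sum\psi^2=1$ of frequency space, consisting of:

- one *low* function $\psi_0(\xi/R)$, supported in $|\xi|\le2R$, whose *size* is $R$;
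- *high* functions $\psi_1(\xi/(2^jR))\,\omega(\xi/|\xi|)$ for $j\ge1$, supported in $2^{j-1}R\le|\xi|\le2^{j+1}R$, whose size is $2^jR$.

Here $\omega$ ranges over a finite family of functions on the unit sphere, with supports of diameter at most $\eta$.

A *cell* is a pair $c=(\chi,\psi)$, and $|c|$ denotes its size. With $\psi(D)$ the Fourier multiplier in the chart, define
$$\mathcal B_cu=\psi(D)(\chi u),\qquad\mathcal A_cv=\chi\,\psi(D)v.$$
For smooth $u$, the series $\sum_c\mathcal A_c\mathcal B_cu$ converges in $C^\infty$, and equals $u$ near $\mathcal K$.

There is a number $M\ge1$, independent of $N$ and $R$, that bounds both the number of cells of each size and every norm $\|\psi(D)\|$. The latter bound holds because the $L^1$ norm of the inverse Fourier transform of $\psi$ is invariant under scaling. The same argument gives $\|\partial^{\mathbf a}\psi(D)\|\le C|c|^{|\mathbf a|}$.

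### A.2 Proof of Lemma 1

**Step 1: expansion over paths.** Write $t=qN+t'$ with $0\le t'<N$. Let $g_j$ be the composition of the $N$ maps in block $j$. Different blocks involve different parameters, so a partial derivative of order $n$ has the form
$$\partial J_t=\int\iota\cdot W_1\cdots W_q\tilde r\,ds.$$
Here $W_j$ is a parameter derivative, of order $n_j$, of the operator $u\mapsto u\circ g_j$, and $\sum n_j\le n$. In charts,
$$W_ju=\sum_{|\mathbf a|\le n_j}b_{\mathbf a}\cdot(\partial^{\mathbf a}u)\circ g_j.$$
The function $\tilde r$ accounts for the reward and the last $t'$ steps. For fixed $N$ and $n$, all derivatives of $g_j$, $b_{\mathbf a}$ and $\tilde r$ are bounded uniformly in $t$ and in the parameters.

Put $T_j(c,c')=\mathcal B_cW_j\mathcal A_{c'}$. Inserting the partition between the operators gives
$$\partial J_t=\sum_{c_0,\dots,c_q}\int\iota\cdot\mathcal A_{c_0}T_1(c_0,c_1)\cdots T_q(c_{q-1},c_q)\mathcal B_{c_q}\tilde r\,ds. \tag{9}$$
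The estimates below show that this sum converges absolutely.

**Step 2: single factors.** The multiplier bounds give
$$\|T_j(c,c')\|\le M^2\ \text{ if }n_j=0,\qquad\|T_j(c,c')\|\le C|c'|^{n_j}\ \text{ in general}. \tag{10}$$

Call $c=(\chi,\psi)$ and $c'=(\chi',\psi')$ *linked* in block $j$ if both are low, or if there is a witness
$$s\in\operatorname{supp}\chi\cap g_j^{-1}(\operatorname{supp}\chi'),\qquad\xi\in\operatorname{supp}\psi,\qquad\xi'\in\operatorname{supp}\psi'$$
with
$$|Dg_j(s)^{-\top}\xi-\xi'|\le\eta|\xi'|. \tag{11}$$
The logarithms of the sizes of linked cells differ by $O(N)$. Each $c$ is therefore linked to at most $C_0NM$ cells $c'$.

Suppose the cells are not linked. Then (11) fails for all such $s,\xi,\xi'$. Since $Dg_j^{\pm1}$ is bounded and the larger cell is high,
$$|Dg_j(s)^\top\xi'-\xi|\ge\eta'(|\xi|+|\xi'|)\ge\tfrac12\eta'\max(|c|,|c'|),$$
where $\eta'>0$ is independent of $R$.

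The Fourier matrix entry of $T_j(c,c')$ at $(\xi,\xi')$ is an oscillatory integral with phase $\xi'\cdot g_j(s)-\xi\cdot s$. Its amplitude is supported where the last bound holds, and has all derivatives $O((1+|\xi'|)^n)$. After division by $|\xi|+|\xi'|$, the phase has bounded derivatives and gradient at least $\eta'$. Repeated integration by parts (Hörmander, 1983, Theorem 7.7.1) therefore bounds the entry by any inverse power of $\max(|c|,|c'|)$, with constants independent of $R$.

There are $O(|c|^d|c'|^d)$ entries, and the sum of their moduli bounds the operator norm. So the norm is at most $C\max(|c|,|c'|)^{-n-2}$. We fix $R$ larger than this $C$, and obtain
$$\|T_j(c,c')\|\le\max(|c|,|c'|)^{-n-1}\quad\text{for unlinked cells}. \tag{12}$$

At the two ends of a path, the smoothness of $\iota$ and $\tilde r$ gives
$$\Big|\int\iota\,\mathcal A_cv\,ds\Big|\le C|c|^{-n-1}\|v\|_\infty,\qquad\|\mathcal B_c\tilde r\|_\infty\le C|c|^{-n-1}. \tag{13}$$

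**Step 3: the largest frequency on a path.** Fix a path $c_0,\dots,c_q$. Let $P$ be the largest size among $c_0$, $c_q$ and the cells in unlinked consecutive pairs. We claim that
$$\max_k|c_k|\le C\,P\,C_0^q\,e^{(\Lambda+2\epsilon)t}. \tag{14}$$

Low cells satisfy this bound, since $P\ge R$. A high cell $c_k$ lies in a maximal run $c_u,\dots,c_v$ of consecutively linked high cells. Each end of the run is an end of the path, belongs to an unlinked pair, or is linked to a low cell. In every case its size is at most $CP$.

For each link in the run, take a witness and follow the unit covector in direction $\xi$ at $s$ through the $N$ maps of that block. By (11) and the diameters of the supports, it ends within $C_0\eta$ of the starting covector of the next link. We fix $\eta$ so that $C_0\eta\le\delta/2$, a choice that does not depend on $N$. The segments then join into a $\delta$-chain for $F$, with at most $t$ steps.

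By (11) and the choice of $U$, the sum of $\ell$ over block $j$ differs from $\log(|c_j|/|c_{j-1}|)$ by at most $\epsilon N+\log C_0$. The definition of height now gives
$$\log|c_k|\le\max(\log|c_u|,\log|c_v|)+h_\delta(t)+\epsilon t+q\log C_0.$$
This proves (14).

**Step 4: summation.** Apply (10) to linked pairs, (12) to unlinked pairs and (13) to the ends. At most $n$ factors have $n_j>0$. By (14), the linked ones among them together cost at most
$$C\big(P\,C_0^q\,e^{(\Lambda+2\epsilon)t}\big)^n.$$
By the definition of $P$, one of the factors (12) or (13) supplies $P^{-n}$ with one inverse power to spare. The term of the path in (9) is therefore at most
$$C\big(C_0^qe^{(\Lambda+2\epsilon)t}\big)^n\,|c_0|^{-1}\prod_{j=1}^qw_j(c_{j-1},c_j),$$
where $w_j(c,c')=M^2$ for linked pairs and $w_j(c,c')=|c'|^{-1}$ otherwise.

We have $\sum_c|c|^{-1}\le2M$, and so $\sum_{c'}w_j(c,c')\le C_0NM^3+2M$. Summing over paths,
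$$|\partial J_t|\le C\,e^{n(\Lambda+2\epsilon)t}\,\big[C_0(C_0NM^3+2M)\big]^{nq}.$$
Neither $C_0$ nor $M$ depends on $N$, so we may fix $N$ with $C_0(C_0NM^3+2M)\le e^{\epsilon N}$. Since $qN\le t$, we conclude that $|\partial J_t|\le Ce^{n\Lambda't}$. ∎

## B Proof of Proposition 1

Write $\xi^l$ for the restriction of a covector $\xi$ to $E_l$. It evolves under the inverse transpose of $Df_\theta|_{E_l}$. Choose $c>0$ such that every unit covector has a component of norm at least $2c$. For a unit covector $\zeta=(s,\xi)$, put
$$a_j(\zeta)=\max_{l\le j}|\xi^l|,\qquad b_j(\zeta)=\max_{l\ge j}|\xi^l|.$$

By domination, components of lower index outgrow those of higher index in forward time, and the reverse holds in backward time. Domination also gives $\lambda_+^l\le\lambda_+^j$ for $l\le j$, and $\lambda_-^l\le\lambda_-^j$ for $l\ge j$.

Fix $\epsilon>0$, and let $\ell_N(\zeta)$ be the sum of $\ell$ over the first $N$ steps of the orbit of $\zeta$. For large $N$, it follows that
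$$a_j(\zeta)\ge c\quad\Longrightarrow\quad a_j(F^N\zeta)\ge2c\ \text{ and }\ \ell_N(\zeta)\ge-(\lambda_+^j+\epsilon)N,$$
$$b_j(F^N\zeta)\ge c\quad\Longrightarrow\quad b_j(\zeta)\ge2c\ \text{ and }\ \ell_N(\zeta)\le(\lambda_-^j+\epsilon)N.$$
Indeed, in the first line all components of $F^N\zeta$ with index above $j$ have norm below $2c$, so one of the others has norm at least $2c$. The second line is symmetric.

Fix this $N$. By uniform continuity, for small $\delta$, any $N$ steps of a $\delta$-chain stay close to the true orbit with the same start. We may require that the final values of $a_j$ and $b_j$ differ by at most $c$, and that the sums of $\ell$ differ by at most $\epsilon N$.

Now take a $\delta$-chain of length $t$ and a time $k$. Choose $j$ such that the $j$-th component of $\zeta_k$ has norm at least $2c$. Apply the first implication repeatedly forward from $k$, and the second repeatedly backward from $k$. This yields
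$$L_k-L_t\le(\lambda_+^j+2\epsilon)(t-k)+C,\qquad L_k-L_0\le(\lambda_-^j+2\epsilon)k+C.$$
The smaller of these two bounds is at most $H(\lambda_+^j+2\epsilon,\lambda_-^j+2\epsilon)\,t+C$. Maximizing over $k$ and $j$, and then letting $\epsilon\to0$, proves the proposition. ∎
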